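\documentclass[a4paper,12pt]{article}
\usepackage[top=3cm,bottom=3cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nolistsep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\abap}{ABA$^+$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\base}{\mathit{base}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\ot}{\leftarrow}
\newcommand{\twotwo}{\mathbf{2{+}2}}
\newcommand{\one}{\mathbf{1}}

\title{The Expressive Power of Preference Orders in\\
Finite Flat \abap\ with Weak Contraposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

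\begin{document}
\maketitle

\begin{abstract}
\abap\ equips Assumption-Based Argumentation (ABA) with a preference order and
reverses the attacks that go against it. We ask how the shape of this order
determines which families of extensions can arise, and give an exact answer for
finite flat frameworks satisfying Weak Contraposition. Under complete or
admissible semantics, frameworks ranked in a finite partial order $Q$ reproduce
all those ranked in $P$ (extra, never accepted, assumptions being allowed) if
and only if some map from $P$ to $Q$ creates no preferences and preserves all
preferences outside an explicit bottom part of $P$. It follows that an order adds
nothing to plain flat ABA precisely when it is an interval order. The other
orders form a hierarchy with infinite chains, infinite antichains and no top,
and comparing two orders is NP-complete. For interval orders we give a
translation into flat ABA that keeps the assumptions and preserves five standard
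semantics. We also show that, already for two preference levels, any translation
into flat ABA that preserves complete extensions needs size $2^{N^{\Omega(1)}}$
on some inputs of size $N$.
\end{abstract}

\section{Introduction}

Assumption-Based Argumentation (ABA) \cite{BDKT} models defeasible reasoning by
means of rules, assumptions and contraries. \v Cyras and Toni \cite{CT} added
preferences over assumptions and called the result \abap. There, an attack that
relies on an assumption less preferred than its target is \emph{reversed}. They
also introduced \emph{Weak Contraposition}, a condition under which finite flat
\abap\ frameworks have the familiar semantic properties of flat ABA.

A reversed attack is directed at a set of assumptions, and need not discredit
any one of its members. No attack in plain ABA behaves like this. Still, the
effect of such an attack can sometimes be obtained by changing the rules.

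\begin{example}[Audit]\label{ex:audit}
The reports of two junior auditors jointly refute the treasurer. They also
jointly contradict the senior auditor, who is trusted more than either junior.
So anyone who believes the senior auditor can defend the treasurer without
saying which junior is wrong. The same outcome is obtained, without preferences,
from the rule that the juniors refute the treasurer \emph{provided that the
senior auditor has been refuted}.
\end{example}

\begin{example}[Audit extended]\label{ex:audit2}
Suppose also that two clerks jointly refute the senior auditor, and jointly
contradict the treasurer, who is trusted more than either clerk. Staff of the
two offices are not compared. The rewriting is now circular: refuting the
treasurer presupposes refuting the senior auditor, and vice versa. We will see
that no flat ABA framework has the complete extensions of this scenario.
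\end{example}

The second example has two independent chains of command and the first has only
one. This suggests the question of this paper:
\begin{quote}
\emph{How does the expressive power of \abap\ depend on the shape of the
preference order? When can one order do the work of another?}
\end{quote}
We measure expressive power by the families of extensions that can be realised,
as is customary in abstract argumentation \cite{DDLW,DFW}. We consider finite
flat frameworks satisfying Weak Contraposition, whose assumptions are ranked,
with ties allowed, in a finite partial order called a \emph{scale}.

The answer is governed by the order $\twotwo$, which consists of two two-element
chains with no comparisons between them. The \emph{base} of a scale consists of
the levels that lie below both top elements of every copy of $\twotwo$ in it. Our
main result (Theorem~\ref{thm:main}) says that, under complete or admissible
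semantics, a scale $Q$ can do the work of a scale $P$ exactly when some map from
$P$ to $Q$ creates no preferences and preserves every preference $p<q$ with $p$
outside the base.

At one extreme are the scales without any $\twotwo$. These are the
\emph{interval orders} \cite{Fishburn}, and they include all linear orders. They
add nothing to flat ABA, because the rewriting of Example~\ref{ex:audit} always
works for them (Theorem~\ref{thm:interval}). They can, however, make frameworks
exponentially shorter (Theorem~\ref{thm:size}). A single $\twotwo$ changes the
picture: levels added beneath it still contribute nothing, whereas every level
stacked on top of it strictly increases expressive power
(Corollary~\ref{cor:chain}).

Earlier work translates \abap\ into formalisms with additional objects, namely
conjunctions of assumptions \cite{HPS}, arguments standing for sets of
assumptions \cite{BCT}, or attacks on sets \cite{DDKRUW}. To our knowledge,
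preference orders have not previously been compared by what they allow \abap\ to
express.

Section~\ref{sec:background} recalls \abap, and section~\ref{sec:scales}
introduces scales and our basic tools. Section~\ref{sec:interval} deals with
interval orders and section~\ref{sec:classification} with the general
classification. We discuss related work in section~\ref{sec:comparison} and
conclude in section~\ref{sec:conclusion}. The longer proofs are in Appendix~A.

\section{Background}\label{sec:background}

We follow \cite{BDKT,CT}. An \emph{\abap\ framework} consists of
\begin{itemize}
\item a language $\mathcal L$ and a set $\mathcal R$ of rules
$\varphi_0\ot\varphi_1,\dots,\varphi_m$ over $\mathcal L$, with an empty body
written as $\top$;
\item a non-empty set $\A\subseteq\mathcal L$ of \emph{assumptions}, each
$\alpha\in\A$ having a \emph{contrary} $\overline\alpha\in\mathcal L$;
\item a transitive relation $\leqslant$ on $\A$, whose strict part is written $<$.
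\end{itemize}
It is \emph{finite} if $\mathcal L$ and $\mathcal R$ are. A \emph{deduction} for
$\varphi$ is a finite tree with root $\varphi$ in which every inner node is the
head of a rule and its children form the body of that rule. Its \emph{support}
is the set of all its leaves other than $\top$. The framework is \emph{flat} if
no set of assumptions supports a deduction for an assumption outside that set.

We call $(B,\beta)$ a \emph{link} with \emph{target} $\beta\in\A$ if
$B\subseteq\A$ is the support of a deduction for $\overline\beta$. The link is
\emph{reversed} if $\alpha<\beta$ for some $\alpha\in B$, and \emph{normal}
otherwise. For $X\subseteq\A$ let
\begin{align*}
X^+&=\{\beta:\text{ there is a normal link }(B,\beta)\text{ with }B\subseteq X\},\\
X^-&=\{\beta:\text{ there is a reversed link }(B,\beta)\text{ with }B\subseteq X\}.
\end{align*}
Then $X$ \emph{attacks} $Y$ if $X^+\cap Y\neq\emptyset$ (a \emph{normal attack})
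or $X\cap Y^-\neq\emptyset$ (a \emph{reverse attack}). This is the $<$-attack of
\cite{CT}; we omit the prefix `$<$-' throughout. Plain ABA is the case in which
$<$ is empty.

A set $E\subseteq\A$ is \emph{conflict-free} if it does not attack itself, that
is, if it includes $B\cup\{\beta\}$ for no link $(B,\beta)$. It \emph{defends}
$X$ if it attacks every set that attacks $X$. In a flat framework, $E$ is
\begin{itemize}
\item \emph{admissible} if it is conflict-free and defends itself;
\item \emph{complete} if it is admissible and includes every set it defends;
\item \emph{preferred} if it is maximal among the admissible sets;
\item \emph{stable} if it is conflict-free and attacks $\{\beta\}$ for all
$\beta\notin E$;
\item \emph{grounded} if it is the intersection of the complete extensions;
\item \emph{ideal} if it is maximal among the admissible sets included in all
preferred extensions.
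\end{itemize}

\emph{Weak Contraposition} requires the following of every reversed link
$(B,\beta)$. For some $\alpha$ that is $<$-minimal among the members of $B$ below
$\beta$, there is a link $(A,\alpha)$ with
$A\subseteq(B\setminus\{\alpha\})\cup\{\beta\}$. We fix one such choice for each
reversed link, and call $\alpha$ its \emph{victim} and $(A,\alpha)$ its
\emph{contrapositive}.

\textbf{From now on, `framework' means a finite flat \abap\ framework satisfying
Weak Contraposition.} Finite flat ABA frameworks are a special case. We often
specify a framework by listing its links. This stands for taking fresh
contraries and one rule $\overline\beta\ot B$ for each link $(B,\beta)$.

\section{Scales}\label{sec:scales}

\subsection{Expressive Power}

As in \cite{HPS}, it is convenient to obtain preferences by assigning levels to
assumptions.

\begin{definition}
A \textbf{scale} is a finite non-empty strict partial order $(P,<)$, whose
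elements are called \textbf{levels}. A \textbf{$P$-framework} is a framework
together with a map $r:\A\to P$ such that $\alpha<\beta$ iff $r(\alpha)<r(\beta)$.
We write $\Sigma(P)$ for the collection of all families of the form
$\{E: E\text{ is a complete extension of }\F\}$, where $\F$ is a $P$-framework.
\end{definition}

Every framework is a $P$-framework for $P=(\A,<)$. For the one-level scale
$\one$, the collection $\Sigma(\one)$ is the expressive power of finite flat ABA.
The inclusion $\Sigma(P)\subseteq\Sigma(Q)$ says that every $P$-framework has
exactly the same complete extensions as some $Q$-framework. The latter may have
different rules, any ranking in $Q$, and extra assumptions that belong to no
extension.

\begin{definition}
For $q\in P$ let $\dn q=\{p\in P:p<q\}$. A level $q$ is \textbf{contested} if,
for some level $q'$, neither of $\dn q$ and $\dn q'$ includes the other. The
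\textbf{base} of $P$ is
\[
\base(P)=\{p\in P: p<q\text{ for every contested }q\}.
\]
\end{definition}

If $p\in\dn q\setminus\dn q'$ and $p'\in\dn q'\setminus\dn q$, then by
transitivity $p<q$ and $p'<q'$ form an induced copy of $\twotwo$. So the
contested levels are exactly the top elements of such copies. A scale with no
contested level is an \emph{interval order}; by \cite{Fishburn} these are the
scales representable by real intervals, with $p<q$ meaning that $p$ lies wholly
to the left of $q$. The base is downward closed, and it is all of $P$ exactly
when $P$ is an interval order.

\subsection{Basic Properties}

Let $\Def(E)=\{\beta: E\text{ defends }\{\beta\}\}$. The operator $\Def$ is
monotone. The next lemma collects what we need from Weak Contraposition. Item
(iv) is a form of the Fundamental Lemma of \cite{CT}, which we reprove to keep
the paper self-contained.

\begin{lemma}\label{lem:basic}
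In every framework, contrapositives are normal and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $E$ attacks $\{\beta\}$ iff $\beta\in E^+$. Also, $\beta\in\Def(E)$ iff $E$
attacks $B$ for every normal link $(B,\beta)$.
\item If $X$ is not conflict-free, then there is a normal link $(B,\beta)$ with
$B\cup\{\beta\}\subseteq X$ and $B^-\cap X=\emptyset$.
\item $E$ is admissible iff it is conflict-free and $E\subseteq\Def(E)$, and in
this case $E^-\subseteq E^+$. It is complete iff it is conflict-free and
$E=\Def(E)$.
\item If $E$ is admissible, then so is $\Def(E)$. Hence every admissible set is
included in a complete extension.
\item If $T$ and $U$ are admissible and $T\cup U$ is not, then
$T^+\cap U\neq\emptyset$ or $U^+\cap T\neq\emptyset$.
\item The complete extensions determine the grounded, preferred and ideal ones.
The stable extensions are the complete extensions $E$ with $E\cup E^+=\A$.
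\end{enumerate}
\end{lemma}

\section{Interval Orders}\label{sec:interval}

\subsection{Guards}

We first formalise the proviso of Example~\ref{ex:audit}. We do so for an
arbitrary scale, since the construction is needed again in
section~\ref{sec:classification}. Fix a $P$-framework $\F$ and write $\dn\beta$
for $\dn r(\beta)$.

\begin{definition}
A set $B\subseteq\A$ is \textbf{basal} if some member of $B$ has its level in
$\base(P)$. The set $\Gamma(B)$ of \textbf{guards} of $B$ is $B^-$ if $B$ is
basal, and $\emptyset$ otherwise.
\end{definition}

If $P$ is an interval order, then $\Gamma(B)=B^-$ for all $B$. The point of the
definition is that guards are never circular.

\begin{lemma}\label{lem:acyclic}
If $(B,\beta)$ is a normal link and $\gamma\in\Gamma(B)$, then
$\dn\beta\subsetneq\dn\gamma$.
\end{lemma}

\begin{proof}
Some member of $B$ has its level in the base, and it is not below $\beta$. So
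$r(\beta)$ is not contested, and $\dn\beta$ is comparable with $\dn\gamma$. Since
$\gamma\in B^-$, some $\alpha\in B$ is below $\gamma$, and this $\alpha$ is not
below $\beta$. Hence $\dn\gamma\nsubseteq\dn\beta$.
\end{proof}

By Lemma~\ref{lem:acyclic} and downward induction on $|\dn\beta|$, for every
$X\subseteq\A$ there is exactly one set $Z\subseteq\A$ such that, for all $\beta$,
\begin{equation}\label{eq:star}
\beta\in Z\iff\text{there is a normal link }(B,\beta)\text{ with }
B\subseteq X\text{ and }\Gamma(B)\subseteq Z.
\end{equation}
We denote it by $X^*$. Clearly $X^*\subseteq X^+$. Say that $E$ \emph{counters}
$B$ if $B\cap E^*\neq\emptyset$ or $B^-\cap E\neq\emptyset$, and let
\[
\Delta(E)=\{\beta: E\text{ counters }B\text{ for every normal link }(B,\beta)\}.
\]

\begin{lemma}\label{lem:guards}
If $E$ is admissible, then $E^*=E^+$ and $\Delta(E)=\Def(E)$. Moreover, $E$ is
admissible iff $E\cap E^*=\emptyset$ and $E\subseteq\Delta(E)$, and it is
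complete iff $E\cap E^*=\emptyset$ and $E=\Delta(E)$.
\end{lemma}

\begin{proof}
Let $E$ be admissible. For $B\subseteq E$ we have
$\Gamma(B)\subseteq E^-\subseteq E^+$, by Lemma~\ref{lem:basic}(iii). So $Z=E^+$
solves \eqref{eq:star} for $X=E$. Thus $E^*=E^+$, and $\Delta(E)=\Def(E)$ by
Lemma~\ref{lem:basic}(i). This also gives both `only if' claims.

Suppose now that $E\cap E^*=\emptyset$ and $E\subseteq\Delta(E)$. If $E$ were not
conflict-free, Lemma~\ref{lem:basic}(ii) would give a normal link with target in
$E$ whose support $E$ does not counter. So $E$ is conflict-free. As
$\Delta(E)\subseteq\Def(E)$, it is admissible. If moreover $E=\Delta(E)$, then
$E=\Def(E)$ by the first paragraph, so $E$ is complete.
\end{proof}

\subsection{Eliminating Preferences}

\begin{definition}\label{def:translation}
The flat ABA framework $\F^*$ has the same assumptions as $\F$. The contrary of
$\beta$ is a fresh sentence $\beta^*$, and for every normal link $(B,\beta)$ of
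$\F$ there is a rule
\begin{equation}\label{eq:rule}
\beta^*\ot B\cup\{\gamma^*:\gamma\in\Gamma(B)\}.
\end{equation}
\end{definition}

The set of those $\beta$ for which $\beta^*$ is deducible from $X$ solves
\eqref{eq:star}, and is therefore $X^*$.

\begin{theorem}\label{thm:interval}
Let $P$ be an interval order and $\F$ a $P$-framework. Then $\F$ and $\F^*$ have
the same complete, grounded, preferred, stable and ideal extensions.
\end{theorem}

\begin{proof}
In $\F^*$, a set $E$ defends $\{\beta\}$ iff $\beta^*$ is not deducible from
$\A\setminus E^*$. So $E$ is complete in $\F^*$ iff $E\cap E^*=\emptyset$ and
$\A\setminus E=(\A\setminus E^*)^*$. By uniqueness of solutions, the last
equation says that $Z=\A\setminus E$ solves \eqref{eq:star} for
$X=\A\setminus E^*$. As $\Gamma(B)=B^-$, this reads: $\beta\notin E$ iff some
normal link $(B,\beta)$ has $B\cap E^*=\emptyset$ and $B^-\cap E=\emptyset$. In
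other words, $E=\Delta(E)$. By Lemma~\ref{lem:guards}, the complete extensions of
$\F$ and $\F^*$ coincide, and each of them satisfies $E^*=E^+$. The other
semantics follow by Lemma~\ref{lem:basic}(vi).
\end{proof}

\begin{example}[Example~\ref{ex:audit} as a framework]\label{ex:formal}
Let $\alpha_1,\alpha_2$ stand for the juniors, $\sigma$ for the senior auditor
and $\tau$ for the treasurer, with $\alpha_1,\alpha_2<\sigma$. The links are
\[
(\{\alpha_1,\alpha_2\},\tau),\quad(\{\alpha_1,\alpha_2\},\sigma),\quad
(\{\alpha_2,\sigma\},\alpha_1),\quad(\{\alpha_1,\sigma\},\alpha_2),
\]
and only the second is reversed. The rules of $\F^*$ are
$\tau^*\ot\alpha_1,\alpha_2,\sigma^*$ and $\alpha_1^*\ot\alpha_2,\sigma$ and
$\alpha_2^*\ot\alpha_1,\sigma$. In both frameworks the complete extensions are
$\{\sigma,\tau\}$, $\{\sigma,\tau,\alpha_1\}$ and $\{\sigma,\tau,\alpha_2\}$.
Admissible sets are not preserved: $\{\tau\}$ is admissible only in $\F^*$.
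\end{example}

\begin{example}[Example~\ref{ex:audit2} as a $\twotwo$-framework]\label{ex:formal2}
Add to Example~\ref{ex:formal} the clerks $\gamma_1,\gamma_2<\tau$ and the links
\[
(\{\gamma_1,\gamma_2\},\sigma),\quad(\{\gamma_1,\gamma_2\},\tau),\quad
(\{\gamma_2,\tau\},\gamma_1),\quad(\{\gamma_1,\tau\},\gamma_2).
\]
The sets $T=\{\sigma,\tau\}$, $U=\{\alpha_1,\alpha_2,\gamma_1,\gamma_2\}$ and
$T\cup\{\alpha_i,\gamma_j\}$, for all $i,j$, are complete. No complete extension
includes $T\cup U$. In a flat ABA framework with these complete extensions, one
of $T,U$ would attack the other, and so by admissibility each would attack the
other. Then $T$ would attack a single member of $U$. This is impossible, because
each member of $U$ lies in an extension together with $T$.
\end{example}

\subsection{The Size of Translations}

The framework $\F^*$ has one rule per normal link, and a framework can have
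exponentially many links. No translation avoids such growth, and no complexity
assumption is needed to show this. By \emph{size} we mean the number of
sentences plus the total length of the rules.

\begin{theorem}\label{thm:size}
There are frameworks $\F_n$ of size $O(n^2)$, ranked in the two-level chain, such
that every finite flat ABA framework with the same complete extensions as $\F_n$
has size $\exp(\Omega((n/\log n)^{1/3}))$.
\end{theorem}

The proof shows that defence in flat ABA is computed by small monotone circuits,
whereas reverse attacks can express the dual of the clique function. The bound
then comes from \cite{AB}.

\section{Classification of Scales}\label{sec:classification}

\subsection{Simulations}

\begin{definition}
A \textbf{simulation} of a scale $P$ in a scale $Q$ is a map $h:P\to Q$ such
that, for all $p,q\in P$:
\begin{enumerate}[label=(S\arabic*),leftmargin=1.4cm]
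\item if $h(p)<h(q)$, then $p<q$;
\item if $p<q$ and $p\notin\base(P)$, then $h(p)<h(q)$.
\end{enumerate}
\end{definition}

Every order embedding is a simulation. A simulation may in addition forget
preferences, but only those whose lower level lies in the base.

\begin{theorem}\label{thm:main}
For all scales $P$ and $Q$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Every $P$-framework has the same complete extensions as some
$Q$-framework, that is, $\Sigma(P)\subseteq\Sigma(Q)$.
\item Every $P$-framework has the same admissible sets as some $Q$-framework.
\item There is a simulation of $P$ in $Q$.
\end{enumerate}
If (c) holds, then a single $Q$-framework can be chosen that preserves the
admissible, complete, grounded, preferred and ideal extensions together.
\end{theorem}

Sufficiency of (c) rests on guards, which take over the work of the forgotten
preferences. Necessity is less expected. A preference $p<q$ outside the base need
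not be part of any $\twotwo$, and may lie far above all of them. It is
nevertheless indispensable, because of Weak Contraposition. A $\twotwo$ forces any
equivalent framework to contain a reversed link. The contrapositive of that link
can be made answerable only by a further reverse attack, which has a
contrapositive of its own. In at most two such steps the obligation reaches
$p<q$.

\subsection{The Hierarchy}

Let $C_n$ be the chain with $n$ levels, and let $P\oplus Q$ be the scale obtained
by placing all of $Q$ above all of $P$.

\begin{corollary}\label{cor:chain}
Let $P$ be a scale and $n\geqslant1$.
\begin{enumerate}[label=(\roman*)]
\item If $P$ is an interval order, then $\Sigma(P)=\Sigma(\one)$. Otherwise
$\Sigma(\one)\subsetneq\Sigma(\twotwo)\subseteq\Sigma(P)$.
\item $\Sigma(C_n\oplus(\twotwo))=\Sigma(\twotwo)$.
\item $\Sigma(\twotwo)\subsetneq\Sigma((\twotwo)\oplus C_1)\subsetneq
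\Sigma((\twotwo)\oplus C_2)\subsetneq\cdots$, and no single scale realises all
these collections.
\end{enumerate}
\end{corollary}

\begin{proof}
The non-strict inclusions from a smaller scale to a larger one come from order
embeddings.

(i) For an interval order, (S2) is vacuous, so the constant map is a simulation
in $\one$. The base of $\twotwo$ is empty, so $\twotwo$ has no simulation in
$\one$.

(ii) The base of $C_n\oplus(\twotwo)$ is $C_n$. Fix $\twotwo$ pointwise and send
$C_n$ to one of its minimal levels. This is a simulation.

(iii) The base of $(\twotwo)\oplus C_n$ is empty, so a simulation in $Q$ preserves
$<$. Hence $Q$ must contain a chain with $n+2$ levels.
\end{proof}

For a finite simple graph $H$, let $I(H)$ be the scale whose levels are the
vertices and edges of $H$, with each edge above its two ends.

\begin{corollary}\label{cor:graphs}
Let $H,H'$ be non-empty graphs, with $H$ of minimum degree at least $2$. Then
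$\Sigma(I(H))\subseteq\Sigma(I(H'))$ iff $H$ is isomorphic to a subgraph of $H'$.
Consequently, there are infinitely many scales of pairwise incomparable
expressive power, and deciding whether $\Sigma(P)\subseteq\Sigma(Q)$ is
NP-complete.
\end{corollary}

\begin{proof}
All edges of $H$ are contested and no vertex lies on all of them, so the base of
$I(H)$ is empty. A simulation $h$ therefore satisfies $p<q\iff h(p)<h(q)$. It maps
vertices to vertices and edges to edges. Distinct vertices of $H$ lie on
different sets of edges, so $h$ is injective on vertices, and it maps $H$ onto a
subgraph of $H'$. Conversely, a subgraph isomorphism induces an order embedding.

Cycles of different lengths now give incomparable scales, and taking $H$ complete
gives a reduction from the clique problem. Membership in NP holds because a
simulation can be guessed and checked in polynomial time.
\end{proof}

\section{Comparison}\label{sec:comparison}

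\paragraph{The original comparison.}
In \cite[section~7]{CT}, \abap\ is separated from natural instantiations of
preference-based argumentation frameworks and of ASPIC$^+$, and it is asked
whether other mappings give a correspondence for some class of frameworks. The
separating example there has a single preference $\beta<\varepsilon$, so its
order is an interval order. Our translation deletes the rule for
$\overline\varepsilon$ and adds $\overline\varepsilon$ to the body of the rule
$\overline\alpha\ot\beta,\beta'$. The unique complete extension is still
$\{\varepsilon,\alpha\}$. Flat ABA is an instance of abstract argumentation
\cite{DMT} and of ASPIC$^+$ \cite{Prakken}, so Theorem~\ref{thm:interval}
provides such a correspondence for all frameworks ranked in an interval order.

\paragraph{Other translations.}
Heyninck, Pardo and Stra\ss er \cite{HPS} remove reverse attacks by closing the
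assumptions under conjunction. This introduces new accepted assumptions and new
preference values, and gives up flatness. Bao, \v Cyras and Toni \cite{BCT}
compute extensions under Weak Contraposition through an abstract framework whose
arguments are sets of assumptions. Dimopoulos et al.\ \cite{DDKRUW} represent
\abap\ by attacks from sets to sets. Our negative results concern literal
equality of extensions and do not apply to these representations.
Theorem~\ref{thm:interval} shows that, for our frameworks over interval orders
and the five semantics it covers, none of these additional objects is needed.

\paragraph{Expressive power and complexity.}
Realisable families of extensions were studied in \cite{DDLW} for abstract
argumentation, and in \cite{DFW} for collective attacks, where a strict hierarchy
arises from the size of attacking sets. The last step of
Example~\ref{ex:formal2} is the standard obstruction from that line of work. Our
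hierarchy is of a different kind, as attacking sets are unrestricted and only the
order varies. The effect of preferences on expressive power has also been studied
for claim-based abstract argumentation \cite{BDRW}, by comparing ways of applying
preferences. Lehtonen, Wallner and J\"arvisalo \cite{LWJ} showed that verifying
admissibility in \abap\ is coNP-complete, which is conditional evidence against
short translations into flat ABA. Theorem~\ref{thm:size} is unconditional, and
holds under Weak Contraposition with two levels.

\paragraph{Related ideas.}
The uniqueness argument behind Theorem~\ref{thm:interval} is in the spirit of
Fages' theorem on logic programs without positive loops \cite{Fages}, with
Lemma~\ref{lem:acyclic} excluding the loops. Interval orders are also the exact
boundary for a different property in preference handling, the transitivity of a
dominance relation \cite{SBH}.

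\section{Concluding Remarks}\label{sec:conclusion}

We have determined, for finite flat \abap\ with Weak Contraposition, when one
preference scale can replace another under complete or admissible semantics.
Preferences whose lower level lies beneath every $\twotwo$ can always be traded
for rules. In general, no other preference can. Interval orders therefore
contribute only succinctness, while the remaining orders form a hierarchy rich
enough to encode subgraph containment.

Our proofs use finiteness, flatness and Weak Contraposition throughout, and we
make no claim without them. In particular, the necessity proof uses Weak
Contraposition in the \emph{simulating} framework, so the classification may
change if that framework is allowed to violate it. It also remains to describe
the families in $\Sigma(P)$ directly, even for $P=\twotwo$.

\section*{Appendix A. Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
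Let $(A,\alpha)$ be the contrapositive of $(B,\beta)$. No member of $B$ is below
$\alpha$, by minimality and transitivity, and neither is $\beta$. So $(A,\alpha)$
is normal. Give each assumption $\delta$ the weight
$w(\delta)=1+|\{\gamma:\delta<\gamma\}|$, and each link the total weight of its
support. Since $\alpha<\beta$, we have $w(\alpha)>w(\beta)$. So \emph{a
contrapositive is strictly lighter than its reversed link}.

(i) A reverse attack of $E$ on $\{\beta\}$ comes from a reversed link
$(\{\beta\},\gamma)$ with $\gamma\in E$. Its contrapositive is a normal link
$(A,\beta)$ with $A\subseteq\{\gamma\}$. This gives the first claim. So the sets
attacking $\{\beta\}$ are the supersets of supports of normal links with target
$\beta$, which gives the second.

(ii) Some link has its support and target in $X$. Passing to the contrapositive
if necessary, some normal link does. Let $(B,\beta)$ be a lightest such normal
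link. If $\gamma\in B^-\cap X$, there is a reversed link $(B',\gamma)$ with
$B'\subseteq B$. Its contrapositive is a lighter normal link within $X$, a
contradiction.

(iii) Let $E$ be conflict-free with $E\subseteq\Def(E)$, and let $\gamma\in E^-$.
Consider the normal links $(A,\alpha)$ with $\alpha\in E$ and
$A\subseteq E\cup\{\gamma\}$. The contrapositive of a link witnessing
$\gamma\in E^-$ is one of them. Take a lightest one. By (i), $E$ attacks $A$. If
the attack is normal, then $\gamma\in E^+$, since $E$ is conflict-free. Otherwise
there is a reversed link $(A',\varepsilon)$ with $A'\subseteq A$ and
$\varepsilon\in E$. Its contrapositive $(A'',\alpha')$ is normal and lighter than
$(A,\alpha)$, and $A''\subseteq E\cup\{\gamma\}$. So $\alpha'\notin E$. Hence
$\alpha'=\gamma$ and $A''\subseteq E$, and again $\gamma\in E^+$.

Thus $E^-\subseteq E^+$, so $E$ attacks every set that attacks it in reverse. It
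attacks every set that attacks it normally, by (i). So $E$ is admissible. The
converse and the claim on complete extensions hold because a set that defends $X$
defends each singleton in $X$.

(iv) Let $X=\Def(E)\supseteq E$, and suppose that $X$ is not conflict-free. Take
$(B,\beta)$ as in (ii). Then $E$ attacks $B$, and not in reverse, so some
$\alpha\in B$ lies in $E^+$. As $\alpha\in\Def(E)$, the set $E$ attacks itself, a
contradiction. By monotonicity $X\subseteq\Def(X)$, so $X$ is admissible.
Iterating $\Def$ from $E$ reaches a complete extension.

(v) We have $T\cup U\subseteq\Def(T\cup U)$, so $T\cup U$ is not conflict-free.
Take $(B,\beta)$ as in (ii), say with $\beta\in T$. Then $T$ attacks $B$, and not
in reverse. So $T^+$ meets $B\subseteq T\cup U$, and it does not meet $T$.

(vi) By (iv), the preferred extensions are the maximal complete ones. If an
admissible $E$ is included in all of them, then so is $\Def(E)$. Hence the ideal
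extensions are the maximal complete extensions included in all preferred ones.
The claim for the grounded extension is its definition.

By (i), $E$ is stable iff it is conflict-free and $E\cup E^+=\A$. For such $E$,
the support of a normal link with target in $E$ is not included in $E$, and so
meets $E^+$. Thus $E$ is admissible. As $\Def(E)$ is conflict-free, it equals $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $n$ be large and $k=\lfloor\frac14(n/\log n)^{2/3}\rfloor$. We use the theorem
of Alon and Boppana \cite{AB} that monotone circuits deciding whether an
$n$-vertex graph has a $k$-clique have size $\exp(\Omega((n/\log n)^{1/3}))$.

The lower level of $\F_n$ holds $\alpha,\xi_1,\dots,\xi_n$. The upper level holds
$\varepsilon_{ij}$ and $\varepsilon'_{ij}$ for $i<j$. The rules are
\[
\overline{\xi_i}\ot\xi_j\ \ (\text{all }i,j),\qquad
\overline{\varepsilon_{ij}}\ot\xi_i,\xi_j,\qquad
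\overline{\varepsilon_{ij}}\ot\varepsilon'_{ij},\qquad
\overline{\varepsilon'_{ij}}\ot\varepsilon_{ij},
\]
together with a counter on sentences $\varphi_{j,l}$, for $0\leqslant j\leqslant n$
and $0\leqslant l\leqslant k$:
\[
\varphi_{0,0}\ot\top,\qquad \varphi_{j,l}\ot\varphi_{j-1,l},\qquad
\varphi_{j,l}\ot\varphi_{j-1,l-1},\xi_j,\qquad \overline\alpha\ot\varphi_{n,k}.
\]
The size is $O(n^2)$. The links with target $\alpha$ are normal, and their supports
are exactly the $k$-element sets of $\xi$'s. The only reversed links are
$(\{\xi_i,\xi_j\},\varepsilon_{ij})$, with contrapositives $(\{\xi_j\},\xi_i)$. So
$\F_n$ is a framework.

View a set $S$ of unprimed $\varepsilon$'s as a graph. Let $f(S)=1$ if every set of
$k$ vertices spans an edge of $S$, and $f(S)=0$ otherwise. A set of $\xi$'s is
attacked by $S$ iff it spans an edge of $S$. By Lemma~\ref{lem:basic}(i), both
$\Def(S)$ and $\Def(S\cup\{\alpha\})$ equal $S$ if $f(S)=0$, and equal
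$S\cup\{\alpha\}$ if $f(S)=1$. So $S$ is complete iff $f(S)=0$, and
$S\cup\{\alpha\}$ is complete if $f(S)=1$. In particular, every $S$ with
$|S|\leqslant1$ is complete.

Let $\G$ be a flat ABA framework of size $M$ with the same complete extensions.
Each $S$ is a union of complete extensions and is included in one, so it is
admissible in $\G$. If $f(S)=0$, then $\alpha\notin\Def_\G(S)=S$. If $f(S)=1$, then
$S$ is not complete, so
\[
S\subsetneq\Def_\G(S)\subseteq\Def_\G(S\cup\{\alpha\})=S\cup\{\alpha\}.
\]
Hence $f(S)=1$ iff $\alpha\in\Def_\G(S)$.

In $\G$, the map $X\mapsto X^+$ is computed by $M$ rounds of forward chaining, and
so by a monotone circuit of size $O(M^2)$. The dual circuit, in which AND and OR
and the two constants are exchanged, computes
$Y\mapsto\A_\G\setminus(\A_\G\setminus Y)^+$. The composition of the two circuits
computes $\Def_\G$. So $f$ has a monotone circuit of size $O(M^2)$, and so does its
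dual. The dual of $f$ is the $k$-clique function, and the bound on $M$ follows.
\end{proof}

\subsection*{Theorem~\ref{thm:main}: sufficiency}

\begin{proof}[Proof that (c) implies (a), (b) and the final claim]
Let $h$ be a simulation and $\F$ a $P$-framework. The symbols $X^-$, $X^*$,
$\Gamma$ and $\Delta$ refer to $\F$.

We define $\G$. Its assumptions are those of $\F$, together with a \emph{copy}
$\alpha_\ell$ for each normal link $\ell=(B,\beta)$ of $\F$ and each $\alpha\in B$.
Write $B_\ell=\{\alpha_\ell:\alpha\in B\}$. Both $\alpha$ and its copies receive
the level $h(r(\alpha))$. All contraries are fresh, as are the sentences $\beta^*$
for $\beta\in\A$. The rules are:
\begin{enumerate}[label=(R\arabic*),leftmargin=1.4cm]
\item the rules \eqref{eq:rule}, and $\overline\beta\ot\beta^*$ for each
$\beta\in\A$;
\item $\overline\beta\ot B$ for each reversed link $(B,\beta)$ of $\F$ with $B$ not
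basal;
\item for each normal link $\ell=(B,\beta)$ of $\F$, the rule
$\overline\beta\ot B_\ell$ and, for each $\alpha\in B$, the rules
\[
\overline{\alpha_\ell}\ot\alpha_\ell,\qquad
\overline{\alpha_\ell}\ot\alpha^*,\qquad
\overline{\alpha_\ell}\ot\gamma\quad
(\gamma\in B^-\text{ and }\alpha<\gamma\text{ in }\F).
\]
\end{enumerate}

\emph{$\G$ is a $Q$-framework.} By Lemma~\ref{lem:acyclic} and induction on
deductions, the support of a deduction for $\beta^*$ contains nothing below $\beta$
in $\F$. With (S1), it follows that all links arising from (R1) and (R3) are normal
in $\G$.

Consider a link $(B,\beta)$ from (R2), with victim $\alpha$ and contrapositive
$(A,\alpha)$ in $\F$. By (S2), $\alpha$ is still below $\beta$ in $\G$, and by (S1)
it is still minimal. The base is downward closed, so $r(\beta)$ is outside it. Hence
$A$ is not basal, $\Gamma(A)=\emptyset$, and $(A,\alpha)$ is a link of $\G$ by (R1).
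So the links from (R2) are reversed in $\G$, and Weak Contraposition holds.

\emph{Attacks in $\G$.} Let $E\subseteq\A$. From the rules we read off two facts.
First, the members of $\A$ that $E$ attacks normally in $\G$ are those of $E^*$.
(A rule $\overline\beta\ot B_\ell$ with $B=\emptyset$ adds nothing, as then
$\beta\in E^*$.) Second, for a normal link $\ell=(B,\beta)$ of $\F$, the set $E$
attacks $B_\ell$ in $\G$ iff $E$ counters $B$. Here we use that every member of
$B^-$ is above some member of $B$, and that no reversed link involves a copy. The
second fact gives
\begin{equation}\label{eq:upper}
\Def_\G(E)\cap\A\subseteq\Delta(E).
\end{equation}

\emph{From $\G$ to $\F$.} Let $E$ be admissible in $\G$. Copies attack themselves,
so $E\subseteq\A$. We have $E\cap E^*=\emptyset$, and $E\subseteq\Delta(E)$ by
\eqref{eq:upper}. By Lemma~\ref{lem:guards}, $E$ is admissible in $\F$.

\emph{From $\F$ to $\G$.} Let $E$ be admissible in $\F$. It is conflict-free in
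$\G$, since $E\cap E^*=\emptyset$ and the links from (R2) are links of $\F$. We claim
that, for every $\beta\in\Delta(E)$, the set $E$ attacks in $\G$ the support $S$ of
every deduction for $\beta^*$. We argue by induction on the deduction. Its top rule
comes from a normal link $(B,\beta)$ of $\F$ with $B\subseteq S$, and $E$ counters
$B$. If $B\cap E^*\neq\emptyset$ we are done. Otherwise take $\gamma\in B^-\cap E$.
\begin{itemize}
\item If $B$ is not basal, then the reversed link witnessing $\gamma\in B^-$ is kept
by (R2), so $E$ attacks $S$ in reverse.
\item If $B$ is basal, then $S$ includes the support of a smaller deduction for
$\gamma^*$. Since $\gamma\in E\subseteq\Delta(E)$, the induction hypothesis applies.
\end{itemize}
The claim and the second fact above give $\Delta(E)\subseteq\Def_\G(E)$. So $E$ is
admissible in $\G$. By Lemma~\ref{lem:basic}(iv), $\Def_\G(E)$ contains no copy. With
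\eqref{eq:upper} and Lemma~\ref{lem:guards} we get
$\Def_\G(E)=\Delta(E)=\Def_\F(E)$.

Thus $\F$ and $\G$ have the same admissible sets and the same complete extensions.
Lemma~\ref{lem:basic}(vi) covers the other three semantics.
\end{proof}

\subsection*{Theorem~\ref{thm:main}: necessity}

A simulating framework may rank its assumptions arbitrarily. The next lemma extracts
a single map $h$ that we can then test against finitely many frameworks.

\begin{lemma}\label{lem:tests}
Assume (a) or (b) of Theorem~\ref{thm:main}, and fix finitely many $P$-frameworks,
called \emph{tests}. There are a map $h:P\to Q$ and a $Q$-framework $\G$ with the
following property. For each test $\K$, the assumptions $\A_\K$ of $\K$ can be
identified with distinct assumptions of $\G$, and $\G$ has a further assumption $c$,
such that:
\begin{enumerate}[label=(T\arabic*),leftmargin=1.4cm]
\item each $\alpha\in\A_\K$ has level $h(r(\alpha))$ in $\G$;
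\item for $X\subseteq\A_\K$, the set $X\cup\{c\}$ is included in an admissible set of
$\G$ iff $X$ is conflict-free in $\K$;
\item if $X$ is admissible in $\K$, then $X\cup\{c\}$ is admissible in $\G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let every test have at most $m$ assumptions. We build a $P$-framework $\F$. Start
with a pool $\Pi$ of $m|Q|$ assumptions on each level of $P$. For each $\alpha\in\Pi$
add $\alpha'$ and $\alpha''$ on the same level, with a link $(\{\delta\},\varepsilon)$
for any two distinct members $\delta,\varepsilon$ of the \emph{triple}
$\{\alpha,\alpha',\alpha''\}$.

For each test $\K$ and each level-preserving injection $g:\A_\K\to\Pi$, add a
\emph{selector} $c_g$. Place all selectors on one maximal level of $P$, with links
$(\{c_g\},c_{g'})$ between any two distinct ones. Finally, for each link $(B,\beta)$
of $\K$, add the link $(g(B)\cup\{c_g\},g(\beta))$. As $c_g$ is below nothing, this
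link is reversed iff $(B,\beta)$ is, and victims and contrapositives carry over. So
$\F$ is a $P$-framework.

Fix $\K$, $g$ and $X\subseteq\A_\K$, and put $E=g(X)\cup\{c_g\}$. Then $E$ is
conflict-free in $\F$ iff $X$ is conflict-free in $\K$. In that case
$E\cup\{\alpha':\alpha\in\Pi\setminus g(X)\}$ is stable, and hence complete.

Suppose that $X$ is admissible in $\K$. We show that $E$ is complete. The set $E$
attacks all other selectors, and the other members of each triple that it meets. It
attacks $g(B)\cup\{c_g\}$ whenever $X$ attacks $B$ in $\K$. So $E\subseteq\Def(E)$,
and $E$ is admissible. Since $\Def(E)$ is conflict-free, it contains no other selector
and no new member of a triple meeting $E$. In a triple disjoint from $E$, each member
is attacked by a primed member, and $E$ attacks neither primed member. So
$\Def(E)=E$.

Let $\G$ be a $Q$-framework with the same complete extensions as $\F$, or with the same
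admissible sets. In either case, by Lemma~\ref{lem:basic}(iv), every complete extension
of $\F$ is admissible in $\G$, and every admissible set of $\G$ is conflict-free in
$\F$. We may assume that $\G$ contains all of $\Pi$, since missing assumptions can be
added as isolated self-attackers.

By the pigeonhole principle, for each $p\in P$ there are $m$ pool assumptions of level
$p$ that share a level in $\G$. Call that level $h(p)$. Given $\K$, choose $g$ with
values among these assumptions, identify $\alpha$ with $g(\alpha)$, and let $c=c_g$.
Then (T1) holds by construction, and (T2) and (T3) follow from the preceding
paragraphs.
\end{proof}

\begin{proof}[Proof that each of (a) and (b) implies (c)]
We apply Lemma~\ref{lem:tests} to the tests defined below, one for each instance of
(S1) and of (S2). In all of them, every singleton is conflict-free.

While considering a test $\K$, write $\widehat X=X\cup\{c\}$ and
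$X^\circ=X\setminus\{c\}$. Call a link of $\G$ \emph{local} if its support and target
lie in $\A_\K\cup\{c\}$. The contrapositive of a local link is local. We use three
facts.
\begin{enumerate}[label=(L\arabic*),leftmargin=1.4cm]
\item If $(B,\delta)$ is local, then $(B\cup\{\delta\})^\circ$ is not conflict-free in
$\K$.
\item Let $(B,\delta)$ be local and normal, let $E$ be admissible in $\K$, and let
$\delta\in\widehat E$. Suppose that $E\cup\{\varepsilon\}$ is conflict-free in $\K$ for
each $\varepsilon\in B^\circ$. Then $\G$ has a reversed link $(B',\gamma)$ with
$B'\subseteq B$ and $\gamma\in\widehat E\setminus\{\delta\}$.
\item $c$ is not the victim of any local link.
\end{enumerate}
Fact (L1) follows from (T2). For (L2), note that $\widehat E$ attacks $B$ by (T3), and
that the attack cannot be normal by (L1). Also $\gamma\neq\delta$, because nothing in
$B$ is below $\delta$. For (L3), apply (L2) to the contrapositive with $E=\emptyset$;
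this would give $\gamma\in\emptyset$.

\medskip\noindent\textbf{Test for (S1).}
Let $p\not<q$. The test has $\mu$ on level $p$ and $\alpha,\beta,\gamma$ on level $q$.
Its links are $(\{\mu,\alpha\},\beta)$ and $(\{\beta,\gamma\},\alpha)$, both normal.
The sets $U=\{\mu,\alpha\}$ and $T=\{\beta,\gamma\}$ are admissible, and their union is
not conflict-free. By (T2), (T3) and Lemma~\ref{lem:basic}(v), one of
$\widehat U,\widehat T$ attacks the other normally in $\G$.

By (L1), a link of $\G$ with support in $\widehat T$ and target in $\widehat U$ has
target $\alpha$. Suppose that there is a normal such link $(B,\alpha)$. Then
$\widehat U$ attacks $B$. A reverse attack would need a reversed link $(B',\alpha)$ with
$B'\subseteq B$, which is impossible. So in any case $\widehat U$ attacks $\widehat T$
normally. By (L1), the link responsible has target $\beta$ and has $\mu$ in its support.
As it is normal, $h(p)\not<h(q)$. This proves (S1).

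\medskip\noindent\textbf{Test for (S2).}
Let $p<q$ with $p\notin\base(P)$. Choose a contested level $b$ with $p\not<b$, and a
level $s$ such that $\dn s$ and $\dn b$ are incomparable. Choose
$z\in\dn b\setminus\dn s$ and $x\in\dn s\setminus\dn b$, taking $x=p$ if $p<s$. Then
$p\not<x$: either $x=p$, or $p\not<s$ and $x<s$. We distinguish \emph{Case~I}, where
$s\not<p$, from \emph{Case~II}, where $s<p$. The assumptions and their levels are:
\[
\begin{array}{l|ccccccc}
\text{assumption}&\mu&\alpha_0&\alpha_1&\beta&\zeta_1,\zeta_2&\tau,\omega&
\alpha_2\text{ (Case II only)}\\\hline
\text{level}&p&x&s&b&z&q&p
\end{array}
\]
The links are the four normal links
\[
(\{\mu,\alpha_0\},\beta),\qquad(\{\zeta_1,\zeta_2\},\alpha_1),\qquad
(\{\tau\},\omega),\qquad(\{\omega\},\tau),
\]
and the following reversed links with their contrapositives:
\[
\begin{array}{l|l|l}
&\text{reversed link}&\text{contrapositive}\\\hline
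\text{both cases}&(\{\zeta_1,\zeta_2\},\beta)&(\{\zeta_2,\beta\},\zeta_1)\\
\text{both cases}&(\{\mu,\alpha_0\},\alpha_1)&(\{\mu,\alpha_1\},\alpha_0)\\
\text{Case I}&(\{\mu,\alpha_1\},\tau)&(\{\alpha_1,\tau\},\mu)\\
\text{Case II}&(\{\mu,\alpha_1\},\alpha_2)&(\{\mu,\alpha_2\},\alpha_1)\\
\text{Case II}&(\{\mu,\alpha_2\},\tau)&(\{\mu,\tau\},\alpha_2)
\end{array}
\]
In each row the victim is below the target of the reversed link. It is minimal because,
row by row, $z\not<z$, $p\not<x$, $s\not<p$, $p\not<s$ and $p\not<p$. So the test is a
$P$-framework.

Its minimal sets that are not conflict-free are $\{\tau,\omega\}$,
$\{\zeta_1,\zeta_2,\alpha_1\}$, $\{\zeta_1,\zeta_2,\beta\}$, and the sets consisting of
$\mu$ and two consecutive terms of the sequence
\[
\beta,\alpha_0,\alpha_1,\tau\quad\text{(Case I)},\qquad\qquad
\beta,\alpha_0,\alpha_1,\alpha_2,\tau\quad\text{(Case II)}.
\]
All statements below about conflict-freeness refer to the test and can be read off from
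this list. We use four conflict-free sets:
\[
\begin{array}{l|cccc}
&U&V&T&W\\\hline
\text{Case I}&\{\mu,\alpha_0,\zeta_1,\zeta_2\}&\{\mu,\omega\}&\{\beta,\alpha_1\}&
\{\alpha_0,\tau\}\\
\text{Case II}&\{\mu,\alpha_0,\zeta_1,\zeta_2\}&\{\mu,\omega\}&\{\beta,\alpha_1,\tau\}&
\{\alpha_0,\alpha_2,\omega\}
\end{array}
\]
Each is admissible in the test, by Lemma~\ref{lem:basic}(i) and (iii):
\begin{itemize}
\item Every normal link with target in $U$ has $\alpha_1$ or $\beta$ in its support, and
both lie in $U^+$.
\item Every normal link with target in $V$ has $\tau\in V^+$ in its support.
\item $T$ attacks $\{\mu,\alpha_0\}$ and $\{\zeta_1,\zeta_2\}$ in reverse. In Case~II it
also attacks $\{\mu,\alpha_2\}$ in reverse and $\{\omega\}$ normally.
\item $W$ attacks $\{\mu,\alpha_1\}$ in reverse. It attacks $\{\omega\}$ normally in
Case~I, and $\{\tau\}$ normally in Case~II.
\end{itemize}
From here on, all links are links of $\G$.

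\smallskip\noindent\emph{Step 1: there is a reversed link $(B',\alpha_1)$ with
$B'^\circ\subseteq\{\mu,\alpha_0\}$.}
The set $T\cup U$ is not conflict-free, but $T\cup\{\varepsilon\}$ is for each
$\varepsilon\in U$. By (T2), (T3), Lemma~\ref{lem:basic}(v) and (L1), there is a normal
link with support in $\widehat U$ and target in $\widehat T$. Since $U\cup\{\tau\}$ is
conflict-free, (L1) shows that any link with support in $\widehat U$ and target in
$\widehat T$ has target $\alpha_1$ or $\beta$.

Given a normal such link to one of these two targets, (L2) with $E=T$ yields a reversed
link to the other, supported by a subset of the same support. By
Lemma~\ref{lem:basic}(iii), applied to $\widehat U$ in $\G$, there is then a normal link
to the other target with support in $\widehat U$, and we can repeat the argument. So we
obtain a normal link $(B,\beta)$ and reversed links $(B',\alpha_1)$ and $(B'',\beta)$,
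where $B'\subseteq B\subseteq\widehat U$ and $B''\subseteq\widehat U$.

The victim of $(B'',\beta)$ lies in $U$, by (L3). By (T1) and (S1), its level in $P$ is
below $b$. As $p\not<b$ and $x\not<b$, it is $\zeta_1$ or $\zeta_2$. So $h(z)<h(b)$.
Since $(B,\beta)$ is normal, $B$ contains neither $\zeta_1$ nor $\zeta_2$. Hence
$B'^\circ\subseteq\{\mu,\alpha_0\}$.

\smallskip\noindent\emph{Step 2: there is a reversed link $(A',\gamma)$ with
$A'^\circ\subseteq\{\mu,\alpha_1\}$, where $\gamma=\tau$ in Case~I and $\gamma=\alpha_2$
in Case~II.}
By (L3), the victim of $(B',\alpha_1)$ is $\mu$ or $\alpha_0$. Suppose that it is $\mu$.
The contrapositive $(A,\mu)$ then has $A^\circ\subseteq\{\alpha_0,\alpha_1\}$. Both
$V\cup\{\alpha_0\}$ and $V\cup\{\alpha_1\}$ are conflict-free, so (L2) gives a link with
support in $A$ and target $\omega$ or $c$. This contradicts (L1), because
$\{\alpha_0,\alpha_1,\omega\}$ is conflict-free.

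So the victim is $\alpha_0$, and the contrapositive $(A,\alpha_0)$ has
$A^\circ\subseteq\{\mu,\alpha_1\}$. Both $W\cup\{\mu\}$ and $W\cup\{\alpha_1\}$ are
conflict-free, so (L2) gives a reversed link $(A',\gamma)$ with $A'\subseteq A$ and
$\gamma\in\widehat W\setminus\{\alpha_0\}$. Since $\{\mu,\alpha_1,\omega\}$ is
conflict-free, (L1) shows that $\gamma$ is neither $\omega$ nor $c$.

\smallskip\noindent\emph{Step 3: $h(p)<h(q)$.}
By (L3), the victim of $(A',\gamma)$ is $\mu$ or $\alpha_1$.

In Case~I, suppose that it is $\alpha_1$. The contrapositive $(C,\alpha_1)$ has
$C^\circ\subseteq\{\mu,\tau\}$. Both $T\cup\{\mu\}$ and $T\cup\{\tau\}$ are
conflict-free, so (L2) gives a link with support in $C$ and target $\beta$ or $c$. This
contradicts (L1), because $\{\mu,\tau,\beta\}$ is conflict-free. So the victim is $\mu$.
It is below $\tau$ in $\G$, which means that $h(p)<h(q)$.

In Case~II, the victim is not $\mu$, since $\mu$ and $\alpha_2$ share the level $h(p)$.
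So it is $\alpha_1$, and the contrapositive $(C,\alpha_1)$ has
$C^\circ\subseteq\{\mu,\alpha_2\}$. Both $T\cup\{\mu\}$ and $T\cup\{\alpha_2\}$ are
conflict-free, so (L2) gives a reversed link with support in $C$ and target $\beta$,
$\tau$ or $c$. Since $\{\mu,\alpha_2,\beta\}$ is conflict-free, the target is $\tau$, by
(L1). By (L3) the victim of this link is $\mu$ or $\alpha_2$, and both have level $h(p)$.
So again $h(p)<h(q)$.

This proves (S2), and $h$ is a simulation.
\end{proof}

\end{document}
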